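\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{keylem}{Lemma}
\renewcommand{\thekeylem}{\Alph{keylem}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dhy}{d_{\mathrm{h}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Weights for the Bergman DPP]{Which weights recover all Bergman functions from the Bergman DPP?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Bergman determinantal point process $X$ on the unit disk is almost surely a uniqueness set for $A^2(\D)$. Lin, Qiu and Wang showed that the weighted Poincar\'e series over $X$ nevertheless fails to recover all Bergman functions simultaneously. We ask which weights succeed. We prove that, almost surely, weights lying in a half-plane bounded by a line through the origin fail at every point outside $X$, even if they depend on $X$. Moreover, $X$ is almost surely not a uniqueness set for square-integrable harmonic functions. In contrast, after an explicit complex twist, the Poincar\'e series at any fixed point almost surely recovers all of $A^2(\D)$ as $s\downarrow 3/2$. We also obtain a law of large numbers for the optimal error. The reproducing kernel of the Bergman functions vanishing at the points of $X$ within hyperbolic distance $N$ of the origin, multiplied by $N$, converges almost surely to $F(z)\overline{F(w)}/(1-z\overline w)$, where $F$ is the Gaussian analytic function with zero set $X$.
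\end{abstract}

\maketitle

\section{Introduction}
Let $\mu$ be the normalized area measure on the unit disk $\D$, and let $A^p(\D)$ be the space of holomorphic functions in $L^p(\mu)$. We write $\|\cdot\|$ for the norm of $A^2(\D)$ and
\[
K_w(z)=K(z,w)=\frac{1}{(1-z\overline w)^2}
\]
for its reproducing kernel. The hyperbolic distance and the hyperbolic disks are
\[
\dhy(z,x)=\log\frac{1+|\varphi_z(x)|}{1-|\varphi_z(x)|},\quad \varphi_z(x)=\frac{z-x}{1-\overline zx},\quad \UU_t(z)=\{x:\dhy(z,x)<t\}.
\]
The disk $\UU_t=\UU_t(0)$ has Euclidean radius $r_t=\tanh(t/2)$.

Let $X$ be the determinantal point process with kernel $K$ with respect to $\mu$. By Peres--Vir\'ag \cite[Theorem 1]{PV}, we may realize $X$ as the set of zeros, almost surely all simple, of
\[
F(z)=\sum_{n=0}^\infty g_nz^n,
\]
where the $g_n$ are independent standard complex Gaussians. The set $X$ determines $F$ up to a unimodular constant \cite[Theorem 6]{PV}.

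Almost surely, $X$ is a uniqueness set for $A^2(\D)$; see Bufetov--Qiu--Shamov \cite{BQS} and Lyons--Zhai \cite{LZ}. Bufetov and Qiu \cite[Question A]{BQ} asked how to recover all $f\in A^2(\D)$ simultaneously from $f|_X$, observing that the Gram--Schmidt procedure gives no explicit formula. They recover any one fixed $f$ from the normalized Poincar\'e series with weights $e^{-s\dhy(z,x)}$, as $s\downarrow1$. Lin, Qiu and Wang \cite{LQW} proved that, for $1<s<3/2$, this series almost surely diverges for some $f\in A^2(\D)$. By \cite[Theorem 1.12]{BQ}, deterministic, nonnegative, compactly supported radial weights also fail to give uniform recovery in mean square.

These obstructions come from moment computations for weights chosen before $X$ is sampled. Could positive weights adapted to $X$ succeed? We show that they cannot, and neither can real weights.

\begin{theorem}\label{thm-cone}
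There is an absolute constant $p>2$ such that, almost surely, the following statements hold.
\begin{enumerate}
\item[(i)] For all $z\in\D$ and $\lambda\in\C$ there is $f\in A^p(\D)$ with
\[
f(z)=\lambda\quad\text{and}\quad f(x)\in[0,\infty)\ \text{ for all }x\in X\setminus\{z\}.
\]
In particular, some nonzero harmonic function in $L^p(\mu)$ vanishes on $X$.
\item[(ii)] For every $z\in\D\setminus X$ there are $f_0,f_1,f_2\in A^p(\D)\subset A^2(\D)$ such that
\[
\max_{j=0,1,2}\Big|f_j(z)-\sum_{x\in X}c(x)f_j(x)\Big|\ge\frac12
\]
for every finitely supported $c:X\to\C$ satisfying $\re(e^{i\theta}c)\ge0$ for some real $\theta$.
\end{enumerate}
\end{theorem}

The inequality in (ii) passes to limits of finite sums, so it also applies to series, however their terms are grouped. The theorem shows that the completeness of $\{K_x\}_{x\in X}$ over $\C$ fails over $\mathbb R$. We do not determine the best $p$.

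Successful weights must therefore have varying arguments. Set
\[
L(z,x)=\frac{F(z)}{(z-x)F'(x)},\qquad \chi(z,x)=e^{\frac32\dhy(z,x)}L(z,x),\qquad x\in X,
\]
with $L(x,x)=1$. These quantities depend only on $X$. For fixed $z\notin X$ and $|x|\to1$, the modulus of the twist $\chi(z,x)$ is comparable to the reciprocal of the invariant derivative $(1-|x|^2)^{3/2}|F'(x)|$. We also introduce the vector-valued statistics
\[
\Theta_N^z=\sum_{x\in X\cap\UU_N(z)}\Big(1-\frac{\dhy(z,x)}N\Big)\overline{L(z,x)}\,K_x .
\]
The next theorem answers the simultaneous part of \cite[Question A]{BQ}. Recovery takes place at $s=3/2$, the endpoint of the range of divergence in \cite{LQW}.

\begin{theorem}\label{thm-series}
\begin{enumerate}
\item[(i)] Fix $z\in\D$. Almost surely there is $C<\infty$ such that, for all $f\in A^2(\D)$ and all $3/2<s\le2$, the series below converges and
\[
\Big|f(z)-\sum_{k=0}^\infty\sum_{\substack{x\in X\\ k\le \dhy(z,x)<k+1}}e^{-s\dhy(z,x)}\chi(z,x)f(x)\Big|\le C\sqrt{s-3/2}\,\|f\|.
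\]
\item[(ii)] Almost surely, every holomorphic $f$ on $\D$ with $\int_{\UU_N}|f|^2\dd\mu=o(N)$ satisfies
\[
f(z)=\lim_{N\to\infty}\sum_{x\in X\cap\UU_N(z)}\Big(1-\frac{\dhy(z,x)}N\Big)L(z,x)f(x)
\]
locally uniformly in $z\in\D$. This is false with $O(N)$ in place of $o(N)$.
\item[(iii)] For every $z\in\D$,
\[
\lim_{N\to\infty}N\,\E\Big[\frac{1-|z|^2}{|F(z)|^2}\,\|K_z-\Theta_N^z\|^2\Big]=\frac{\pi^2}6 .
\]
\end{enumerate}
\end{theorem}

Finally, we find the error of the best weights. Let $K_N$ be the reproducing kernel of $\{f\in A^2(\D):f|_{X\cap\UU_N}=0\}$, so that
\[
K_N(z,z)=\min_{c:X\cap\UU_N\to\C}\ \sup_{\|f\|\le1}\Big|f(z)-\sum_{x\in X\cap\UU_N}c(x)f(x)\Big|^2 .
\]

\begin{theorem}\label{thm-lln}
Almost surely, locally uniformly on $\D\times\D$,
\[
\lim_{N\to\infty}N K_N(z,w)=\frac{F(z)\overline{F(w)}}{1-z\overline w}.
\]
\end{theorem}

Thus the explicit weights miss the optimal squared error by the factor $\pi^2/6$, in the averaged sense of Theorem~\ref{thm-series}(iii).

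The closest earlier result to Theorem~\ref{thm-lln} is \cite[Theorem 1.3]{LZ}, which gives the one-sided bound $\E\sqrt{K_N(0,0)}=O(N^{-1/2})$ through Jensen's formula. The form of our limit is consistent with the convergence in law of normalized random Blaschke products to $F$, proved by Krishnapur \cite{Kr} and generalized in \cite{FGHZ}. Summing a Lagrange series at the critical density is a classical device; see Lyubarskii--Seip \cite{LS} for regularly distributed sequences in the Fock space. Here $X$ is not even a finite union of separated sets \cite[Lemma 1.4]{BQS}, so we control $1/F$ only on average.

The theorems rest on three key lemmas. For holomorphic $f$ and $t>0$, put
\[
\Delta_t^zf=f(z)-\sum_{x\in X\cap\UU_t(z)}L(z,x)f(x),\qquad D_t^z=K_z-\sum_{x\in X\cap\UU_t(z)}\overline{L(z,x)}K_x .
\]
Then $\Delta_t^zf=\langle f,D_t^z\rangle$ for $f\in A^2(\D)$.

\begin{keylem}\label{lem-A}
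There is $p>2$ such that the following holds almost surely. Let $R$ be any rational function without zeros or poles on the unit circle such that $G=RF$ is holomorphic in $\D$. Then $G$ is a pointwise limit of functions in $A^p(\D)$ that are nonnegative at every zero of $G$.
\end{keylem}

\begin{keylem}\label{lem-B}
Almost surely, for every $b>0$ there is $C<\infty$ such that, for all $z\in\UU_b$, all $T\ge1$ and all holomorphic $f$ on $\D$,
\begin{equation}\label{B1}
\int_0^T|\Delta_t^zf|\dd t\le C\sqrt T\,\|f\|_{L^2(\UU_{T+b+1})}.
\end{equation}
Moreover, for all $z\in\D$ and $0<t\le t'$,
\begin{equation}\label{B2}
\E\Big[\frac{1-|z|^2}{|F(z)|^2}\langle D_{t'}^z,D_{t}^z\rangle\Big]=\Gamma(t,t'):=\log\Big(1+\frac{\cosh^2(t/2)}{\sinh^2(t'/2)}\Big).
\end{equation}
\end{keylem}

\begin{keylem}\label{lem-C}
Almost surely, $NK_N(0,0)\to|F(0)|^2$ and $N^{-1}\int_{\UU_N}|F|^2\dd\mu\to1$.
\end{keylem}

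Throughout, $m$ is the normalized arc length on the unit circle $\T$, and $\mathrm d\tau=(1-|w|^2)^{-2}\mathrm d\mu$ is the invariant measure. The operators
\[
\mathsf S_ah(u)=\frac{\sqrt{1-|a|^2}}{1-\overline au}\,h(\varphi_a(u)),\qquad \mathsf V_af(u)=\frac{1-|a|^2}{(1-\overline au)^2}\,f(\varphi_a(u))
\]
are unitary on the Hardy space $H^2$ and on $A^2(\D)$, respectively. The function $F_a=\mathsf S_aF$ has the same law as $F$, and its zero set is $\varphi_a(X)$.

Before proving the lemmas, we deduce the theorems from them.

\medskip
\noindent\emph{The derivation of Theorem~\ref{thm-cone} from Lemma~\ref{lem-A}.}
Let $\lambda\neq0$. Take $R=\lambda/F(z)$ if $z\notin X$, and $R(w)=\lambda/(F'(z)(w-z))$ if $z\in X$. Then $G(z)=\lambda$ and $G$ vanishes on $X\setminus\{z\}$. Hence the convex set
\[
\{f(z):f\in A^p(\D),\ f\ge0\text{ on }X\setminus\{z\}\}
\]
is dense in $\C$, and so it equals $\C$. For the harmonic function, take $\operatorname{Im}f$ with $z\notin X$ and $\lambda=i$. This proves (i).

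For (ii), choose $f_j\ge0$ on $X$ with $f_j(z)=e^{2\pi ij/3}$. Given $\theta$, some $j$ satisfies $\re(e^{i\theta}f_j(z))\le-1/2$, whereas $\re\big(e^{i\theta}\sum c(x)f_j(x)\big)\ge0$. \qed

\medskip
\noindent\emph{The derivation of Theorem~\ref{thm-series} from Lemmas~\ref{lem-B} and \ref{lem-C}.}
Put $\eps=s-3/2$. Since $e^{-\eps d}=e^{-\eps N}+\eps\int_d^Ne^{-\eps t}\dd t$, the sum of the first $N$ terms of the series in (i) is
\[
f(z)-e^{-\eps N}\Delta_N^zf-\eps\int_0^Ne^{-\eps t}\Delta_t^zf\dd t .
\]
By \eqref{B2}, $\sum_{N\ge1}N^{-2}\|D_N^z\|^2/|F(z)|^2$ has finite expectation. So $\|D_N^z\|=O(N)$ almost surely, and the second term tends to zero for all $\eps>0$ and all $f\in A^2(\D)$. By \eqref{B1}, for $\eps\le1/2$,
\[
\eps\int_0^\infty e^{-\eps t}|\Delta_t^zf|\dd t=\eps^2\int_0^\infty e^{-\eps T}\int_0^T|\Delta_t^zf|\dd t\dd T\le C\sqrt\eps\,\|f\|.
\]
This proves (i).

The error in (ii) is $N^{-1}\int_0^N\Delta_t^zf\dd t$, which tends to zero locally uniformly by \eqref{B1}. The formula fails for $f=F$, which satisfies the $O(N)$ condition by Lemma~\ref{lem-C}.

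Similarly, $K_z-\Theta_N^z=N^{-1}\int_0^ND_t^z\dd t$. Since $\Gamma(t,t)^{1/2}$ is integrable on $(0,N)$, Fubini's theorem shows that the quantity in (iii) equals
\[
\frac2N\int_0^N\int_0^{N-t}\Gamma(t,t+v)\dd v\dd t .
\]
The range $t\le1$ contributes $O(1/N)$. For $t\ge1$ we have $\Gamma(t,t+v)\le Ce^{-v}$, and $\Gamma(t,t+v)\to\log(1+e^{-v})$ as $t\to\infty$. The limit is therefore $2\int_0^\infty\log(1+e^{-v})\dd v=\pi^2/6$. \qed

\medskip
\noindent\emph{The derivation of Theorem~\ref{thm-lln} from Lemmas~\ref{lem-B} and \ref{lem-C}.}
Fix an integer $b$ and $z\in\UU_b$. Apply Lemma~\ref{lem-C} to $F_z$ and use the unitary $\mathsf V_z$. Almost surely,
\[
N\sup\big\{|f(z)|^2:\|f\|\le1,\ f|_{X\cap\UU_N(z)}=0\big\}\longrightarrow\frac{|F_z(0)|^2}{(1-|z|^2)^2}=\frac{|F(z)|^2}{1-|z|^2}.
\]
Since $\UU_{N-b}(z)\subset\UU_N\subset\UU_{N+b}(z)$, the sequence $NK_N(z,z)$ has the same limit. Almost surely this holds for all $z$ in a countable dense subset of $\D$.

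If $f$ vanishes on $X\cap\UU_N$ and $z\in\UU_b$, then $\Delta_t^zf=f(z)$ for $t\le N-b$. So \eqref{B1} shows that $NK_N(z,z)$ is bounded on $\UU_b$ uniformly in $N$. By the Cauchy--Schwarz inequality, the kernels $NK_N$, which are holomorphic in $(z,\overline w)$, form a normal family. Every subsequential limit agrees with the asserted one on the diagonal, and hence everywhere. \qed

\section{The proof of Lemma~\ref{lem-A}}
The function $F$ only just fails to lie in $A^2(\D)$. We shall move some of its zeros slightly, each in the direction that makes the new value at the old zero positive. We make such a move only when it reduces the growth of the function. The permitted directions depend on all the other moves, so they are found by a fixed point argument.

\subsection{The estimates for the elementary factors}
Fix $\kappa\in(0,1)$. We call $w$ \emph{$\kappa$-far} from $x$ if $|\varphi_x(w)|\ge\kappa$. A set is \emph{$\kappa$-separated} if its points are pairwise $\kappa$-far. Recall that, when $\dhy(w,w')$ is bounded,
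\begin{equation}\label{compare}
|w-w'|\le C(1-|w|^2),\quad 1-|w'|^2\asymp1-|w|^2,\quad |1-\overline xw'|\asymp|1-\overline xw|,
\end{equation}
uniformly in $x\in\D$. Define
\[
\psi_x(w)=\frac{w(1-|x|^2)^2}{(x-w)(1-\overline xw)},\quad q_x(w)=\frac{(1-|x|^2)^2}{|1-\overline xw|^2},\quad \mathcal E_x(w)=q_x(w)\frac{1-|w|^2}{|1-\overline xw|}.
\]
As in Horowitz's products \cite{Ho}, the square of $1-|x|^2$ will ensure convergence. We have $q_x\le4$ and
\[
\frac{\psi_x(w)}{q_x(w)}=\frac{w(1-x\overline w)}{x-w}=-1+\frac{x(1-|w|^2)}{x-w}.
\]
Hence, if $w$ is $\kappa$-far from $x$,
\begin{equation}\label{psi}
|\psi_x(w)|\le\kappa^{-1}q_x(w),\qquad|\psi_x(w)+q_x(w)|\le\kappa^{-1}\mathcal E_x(w).
\end{equation}
If $|\varphi_w(w')|\le1/2$, then \eqref{compare} gives $|q_x(w)-q_x(w')|+\mathcal E_x(w')\le C\mathcal E_x(w)$. If in addition $w$ and $w'$ are $\kappa$-far from $x$, it follows that
\begin{equation}\label{psi-diff}
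|\psi_x(w)-\psi_x(w')|\le C_\kappa\mathcal E_x(w).
\end{equation}
Finally, let $Y$ be $\kappa$-separated. Integrating over disjoint hyperbolic disks around its points, and using \eqref{compare} and \cite[Theorem 1.7]{HKZ}, we get
\begin{equation}\label{sumE}
\sum_{x\in Y}\mathcal E_x(w)\le C_\kappa\int_\D\frac{1-|w|^2}{|1-\overline vw|^3}\dd\mu(v)\le C_\kappa,\qquad w\in\D.
\end{equation}
The case $w=0$ says that $\sum_{x\in Y}(1-|x|^2)^2<\infty$.

\subsection{The fixed point construction}
Call three simple zeros of a holomorphic function $G$, all different from $0$, a \emph{spread triple} if they can be labelled $x_0,x_1,x_2$ so that:
\begin{itemize}
\item $|\varphi_{x_i}(x_j)|\le1/2$ for all $i,j$;
\item for some $\theta$, the argument of $x_jG'(x_j)$ is within $\pi/24$ of $\theta+2\pi j/3$ for each $j$.
\end{itemize}

\begin{lemma}\label{lem-fix}
There are $c,C>0$, depending only on $\kappa$, with the following property. Let $G$ be holomorphic in $\D$, and let $Y$ be a $\kappa$-separated union of disjoint spread triples of $G$. Then there is a holomorphic $f$ on $\D$, nonnegative at every zero of $G$, such that
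\begin{align}
|f(w)|&\le C|G(w)|\exp\Big(-c\sum_{x\in Y}q_x(w)\Big),\label{gain}\\
|f(w)-G(w)|&\le|G(w)|\Big(\exp\Big(\sum_{x\in Y}q_x(w)\Big)-1\Big)\label{close}
\end{align}
whenever $w$ is $\kappa$-far from all points of $Y$.
\end{lemma}

\begin{proof}
Let $0<\eps\le\kappa^2/8$, and let $Q$ be the closed disk with center $1/2$ and radius $1/2$. For $\rho=(\rho_x)\in Q^Y$ put
\[
f_\rho=G\prod_{x\in Y}(1+\eps\rho_x\psi_x).
\]
Since $\sum(1-|x|^2)^2<\infty$, the product is meromorphic in $\D$, with at most simple poles on $Y$ and no others. So $f_\rho$ is holomorphic and vanishes at the zeros of $G$ outside $Y$. For $x\in Y$,
\begin{equation}\label{value}
f_\rho(x)=-\eps\rho_x(1-|x|^2)\,xG'(x)H_x(\rho),\qquad H_x(\rho)=\prod_{y\in Y\setminus\{x\}}(1+\eps\rho_y\psi_y(x)).
\end{equation}
Here $\eps|\psi_y(x)|\le1/2$ and $\sum_{y\neq x}|\psi_y(x)|<\infty$. Hence $H_x$ has no zeros on $Q^Y$ and is continuous in the product topology. Set
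\[
u_x(\rho)=-\frac{xG'(x)H_x(\rho)}{|xG'(x)H_x(\rho)|}.
\]
The map $\rho\mapsto\big(\overline{u_x}\,(\re u_x)_+\big)_{x\in Y}$ sends the compact convex set $Q^Y$ continuously into itself. By the Schauder--Tychonoff theorem it has a fixed point $\rho$. We take $f=f_\rho$. At the fixed point,
\[
\rho_xu_x=(\re u_x)_+,\qquad \re\rho_x=|\rho_x|^2=(\re u_x)_+^2 .
\]
So $f\ge0$ on $Y$ by \eqref{value}. The bound \eqref{close} follows from $|\eps\rho_x\psi_x(w)|\le q_x(w)$.

Next we show that some zero in each triple moves by a definite amount. Let $x,x'$ lie in the same triple, and define $\log H_x$ as the sum of the principal logarithms of its factors. We use \eqref{psi} for the factors from this triple, and \eqref{psi-diff} and \eqref{sumE} for the others. This gives
\[
|\log H_x-\log H_{x'}|\le C_\kappa\eps .
\]
Fix $\eps=\eps(\kappa)$ so that the right side is at most $\pi/24$. Then, for some $\theta'$, the argument of each $u_{x_j}$ is within $\pi/12$ of $\theta'+2\pi j/3$. One of these three arguments therefore lies in $[-5\pi/12,5\pi/12]$. Thus every triple contains a point with $|\rho_x|\ge\cos(5\pi/12)>1/4$.

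Finally, the inequality $\log|1+v|\le\re v+|v|^2/2$, together with \eqref{psi} and $q_x\le4$, gives
\begin{align*}
\log|1+\eps\rho_x\psi_x(w)|&\le-\eps q_x(w)\re\rho_x+\frac\eps\kappa\mathcal E_x(w)+\frac{2\eps^2}{\kappa^2}|\rho_x|^2q_x(w)\\
&\le-\frac\eps2|\rho_x|^2q_x(w)+\frac\eps\kappa\mathcal E_x(w).
\end{align*}
By \eqref{compare}, the numbers $q_x(w)$ are comparable as $x$ runs over a triple. Summing over $Y$ and using \eqref{sumE}, we obtain \eqref{gain}.
\end{proof}

\subsection{The estimate for the number of triples}
For $n\ge1$ let
\[
\mathcal A_n=\{(1-2^{-n})e^{2\pi ik/2^n}:0\le k<2^n\},\qquad\sigma_n=1-\tfrac34\,2^{-n}.
\]
For some absolute $\delta_0\in(0,1)$, the points of $\mathcal A=\bigcup_n\mathcal A_n$ are $\delta_0$-far from one another and from all the circles $\sigma_n\T$. Fix $0<\delta\le\delta_0/10$ so small that
\begin{equation}\label{delta}
\big|\arg\big((1-v/a)(1-\overline av)^2\big)\big|\le\pi/100\quad\text{for }a\in\mathcal A,\ |v|\le2\delta .
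\end{equation}
Put $P(v)=v^3-\delta^3$, $\omega=e^{2\pi i/3}$ and $\|h\|_*=\sup_{|v|\le1/2}|h(v)|$. Note that $P'(\delta\omega^{-j})=3\delta^2\omega^j$. By Rouch\'e's theorem and Cauchy's estimates, there is $\eta>0$ such that every holomorphic $h$ with $\|h-P\|_*<\eta$ has simple zeros $v_0,v_1,v_2$ satisfying
\begin{equation}\label{template}
|v_j-\delta\omega^{-j}|<\delta/10,\qquad|\arg(\omega^{-j}h'(v_j))|\le\pi/100 .
\end{equation}
Call $a\in\mathcal A$ \emph{good} if $\|F_a-P\|_*<\eta$. To a good $a$ we attach the three zeros $x_j=\varphi_a(v_j)$ of $F$, where the $v_j$ are as above for $h=F_a$. The set of all attached zeros is $\delta$-separated, and its points are $\delta$-far from all the circles $\sigma_n\T$. Differentiating $F_a$ gives
\begin{equation}\label{deriv}
x_jF'(x_j)=-\frac{a}{(1-|a|^2)^{3/2}}\,(1-v_j/a)(1-\overline av_j)^2F_a'(v_j).
\end{equation}

For $\zeta\in\T$, let $a_j\in\mathcal A_j$ be a point nearest to $\zeta$. Let $\nu_n(\zeta)$ be the number of good points among $a_1,\dots,a_n$.

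\begin{lemma}\label{lem-count}
For every $t>0$ there is $\gamma>0$ such that $\E e^{-t\nu_n(\zeta)}\le2^{-2\gamma n}$ for all $n$ and $\zeta$.
\end{lemma}

\begin{proof}
Define
\[
\Psi(h)=\sum_{j=1}^n\big(1-\eta^{-1}\|\mathsf S_{a_j}h-P\|_*\big)_+ .
\]
Then $\nu_n(\zeta)\ge\Psi(F)$ and $\E\Psi(F)=\alpha n$, where $\alpha=\E(1-\eta^{-1}\|F-P\|_*)_+$. We have $\alpha>0$. Indeed, a sufficiently remote tail of $F$ is small in $\|\cdot\|_*$ with positive probability, and the finitely many other coefficients are independent of it and have a positive density.

For $h=\sum h_kw^k\in H^2$ put $\widetilde h(r)=\sum|h_k|r^k$. Since $1-|\varphi_a(v)|\ge(1-|a|)/3$ for $|v|\le1/2$, Hilbert's inequality yields
\[
\sum_{j\ge1}\|\mathsf S_{a_j}h\|_*^2\le C\sum_{j\ge1}2^{-j}\,\widetilde h(1-2^{-j}/3)^2\le C\int_0^1\widetilde h(r)^2\dd r\le C\|h\|_{H^2}^2 .
\]
So $\Psi$ is $C\sqrt n$-Lipschitz on $H^2$. Apply the Gaussian concentration inequality to the Taylor polynomials of $F$, and pass to the limit by bounded convergence. This gives
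\[
\E e^{-t\Psi(F)}\le e^{-t\alpha n+Ct^2n}.
\]
The lemma follows for small $t$, and then for all $t$ by monotonicity.
\end{proof}

\subsection{The conclusion: the proof of Lemma~\ref{lem-A}}
\begin{proof}[Proof of Lemma~\ref{lem-A}]
Let $Y_k$ be the set of zeros attached to the good points of $\bigcup_{n\ge k}\mathcal A_n$. For $k$ large, $R$ is bounded above and below in modulus on an annulus containing $Y_k$ and $\{\sigma_k\le|w|\le1\}$. At the points of $Y_k$ we have $G'=RF'$, and $R(x_j)/R(a)\to1$ uniformly as $|a|\to1$. By \eqref{delta}--\eqref{deriv}, the triples forming $Y_k$ are therefore spread triples of $G$ when $k$ is large.

Let $f_k$ be given by Lemma~\ref{lem-fix} with $Y=Y_k$ and $\kappa=\delta$. For fixed $w$ we have $\sum_{x\in Y_k}q_x(w)\to0$, so $f_k\to G$ pointwise by \eqref{close}.

It remains to show that $f_k\in A^p(\D)$. For $j\le n$ we have $|1-\overline{a_j}\sigma_n\zeta|\le C2^{-j}$. So $q_x(\sigma_n\zeta)$ is bounded below by a positive absolute constant whenever $x$ is attached to $a_j$. By \eqref{gain}, there is an absolute $c_0>0$ such that
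\begin{equation}\label{majorant}
|f_k(\sigma_n\zeta)|\le C_{R,k}\,|F(\sigma_n\zeta)|\,e^{-c_0\nu_n(\zeta)},\qquad n\ge k .
\end{equation}
Take $\gamma$ from Lemma~\ref{lem-count} with $t=c_0$, and put $p=2+\gamma$. The Cauchy--Schwarz inequality gives
\[
\E\big[|F(\sigma_n\zeta)|^pe^{-pc_0\nu_n(\zeta)}\big]\le\big(\E|F(\sigma_n\zeta)|^{2p}\big)^{1/2}\big(\E e^{-c_0\nu_n(\zeta)}\big)^{1/2}\le C2^{n(1-\gamma/2)} .
\]
Hence, almost surely,
\[
\sum_{n\ge1}2^{-n}\int_\T|F(\sigma_n\zeta)|^pe^{-pc_0\nu_n(\zeta)}\dd m(\zeta)<\infty .
\]
This event does not depend on $R$, on $k$, or on the choice of fixed point. On this event, \eqref{majorant} and the monotonicity of integral means show that $f_k\in A^p(\D)$.
\end{proof}

\section{The proof of Lemma~\ref{lem-B}}

\subsection{The expression for $\Delta_t^zf$}
Suppose that $\partial\UU_t(z)$ contains no point of $X$. The residue theorem and the substitution $w=\varphi_z(r_t\zeta)$ give
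\begin{equation}\label{contour}
\begin{split}
\Delta_t^zf&=\frac{F(z)}{2\pi i}\oint_{\partial\UU_t(z)}\frac{f(w)}{F(w)}\frac{\mathrm dw}{w-z}=F(z)\int_\T\frac{(f/F)(\varphi_z(r_t\zeta))}{1-\overline zr_t\zeta}\dd m(\zeta)\\
&=\frac{F(z)}{\sqrt{1-|z|^2}}\int_\T\frac{\mathsf V_zf(r_t\zeta)}{F_z(r_t\zeta)}\dd m(\zeta).
\end{split}
\end{equation}
We therefore need moments of $1/F$. For a standard complex Gaussian $g$, for $a\in\C\setminus\{0\}$ and for $\sigma>0$,
\begin{equation}\label{gauss}
\E\frac1{a+\sigma g}=\frac{1-e^{-|a|^2/\sigma^2}}a,\qquad\E\frac1{|a+\sigma g|}\le\frac C{\max(|a|,\sigma)}.
\end{equation}
The identity follows by averaging over $\arg g$. The bound $C/\sigma$ holds because $g$ has a bounded density. The bound $C/|a|$ follows by treating the event $|a+\sigma g|<|a|/2$ separately.

Put $\xi(w)=\sqrt{1-|w|^2}\,F(w)$. Each $\xi(w)$ is a standard complex Gaussian, and the law of the field $|\xi|$ is invariant under the automorphisms of $\D$. For distinct points $w_1,\dots,w_k$, the conditional variance of $\xi(w_k)$ given $\xi(w_1),\dots,\xi(w_{k-1})$ is $\prod_{j<k}|\varphi_{w_j}(w_k)|^2$; see \cite[Proposition 12]{PV}.

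\subsection{The estimate for $1/F$}
\begin{lemma}\label{lem-inv}
Almost surely there is $C<\infty$ such that, for all $T\ge1$ and all holomorphic $f$ on $\D$,
\[
\int_{\UU_T}\Big|\frac{f(w)}{F(w)}\Big|\frac{\mathrm d\mu(w)}{1-|w|^2}\le C\sqrt T\,\|f\|_{L^2(\UU_{T+1})}.
\]
\end{lemma}

\begin{proof}
Let $W(v)=\int_{\UU_1(v)}|\xi|^{-1}\dd\tau$. Successive conditioning and \eqref{gauss} give
\[
\E\frac1{|\xi(w_1)\xi(w_2)\xi(w_3)|}\le\frac C{|w_1-w_2||w_2-w_3||w_3-w_1|}.
\]
The right side is integrable on $\UU_1^3$, by the inequality $abc\le(ab)^{3/2}+(bc)^{3/2}+(ca)^{3/2}$. Thus $\E W(0)^3<\infty$.

For each $\zeta\in\T$, the process $t\mapsto W(r_t\zeta)^2$ is stationary and has a finite moment of order $3/2$. By the maximal ergodic inequality in $L^{3/2}$, the variable
\[
\sup_{T>0}\frac1T\int_0^TW(r_t\zeta)^2\dd t
\]
has finite expectation, which does not depend on $\zeta$. Its integral over $\zeta$ is therefore almost surely finite. In the coordinates $v=r_t\zeta$ we have
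\begin{equation}\label{polar}
\frac{\mathrm d\mu(v)}{1-|v|^2}=r_t\dd t\dd m(\zeta).
\end{equation}
Hence, almost surely, there is $C<\infty$ such that
\begin{equation}\label{Wbound}
\int_{\UU_T}\frac{W(v)^2}{1-|v|^2}\dd\mu(v)\le CT\qquad\text{for all }T>0.
\end{equation}
By subharmonicity, $|f(w)|\le C\int_{\UU_1(w)}|f|\dd\tau$. Using Fubini's theorem and \eqref{compare}, we can bound the integral in the lemma as follows:
\[
\int_{\UU_T}\frac{|f(w)|}{|\xi(w)|}(1-|w|^2)^{3/2}\dd\tau(w)\le C\int_{\UU_{T+1}}|f(v)|\frac{W(v)}{\sqrt{1-|v|^2}}\dd\mu(v).
\]
The Cauchy--Schwarz inequality and \eqref{Wbound} finish the proof.
\end{proof}

\subsection{The covariance of $1/F$}
\begin{lemma}\label{lem-cov}
For distinct $w,v\in\D$ we have $\E|\xi(w)\xi(v)|^{-1}\le C|\varphi_w(v)|^{-1/2}$ and
\[
\E\frac1{F(w)\overline{F(v)}}=(1-w\overline v)\log\frac1{|\varphi_w(v)|^2}.
\]
\end{lemma}

\begin{proof}
Write $\xi(w)=\beta\xi(v)+\sigma g$, where $g$ is a standard complex Gaussian independent of $\xi(v)$ and
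\[
\beta=\frac{\sqrt{(1-|w|^2)(1-|v|^2)}}{1-w\overline v},\qquad\sigma=\sqrt{1-|\beta|^2}=|\varphi_w(v)|.
\]
Condition on $\xi(v)$ and use \eqref{gauss}. If $\sigma\ge1/2$, the first assertion is immediate. Otherwise $|\beta|\ge1/2$, and the expectation is at most $C\sigma^{-1/2}\E|\xi(v)|^{-3/2}\le C\sigma^{-1/2}$. Since $|\xi(v)|^2$ is a standard exponential variable,
\[
\E\frac1{\xi(w)\overline{\xi(v)}}=\frac1\beta\int_0^\infty\frac{1-e^{-y|\beta|^2/\sigma^2}}y\,e^{-y}\dd y=\frac1\beta\log\frac1{\sigma^2}.
\]
This is the second assertion.
\end{proof}

\subsection{The conclusion: the proof of Lemma~\ref{lem-B}}
\begin{proof}[Proof of Lemma~\ref{lem-B}]
Let $z\in\UU_b$. For $t\le1$, only the finitely many points of $X\cap\UU_{b+1}$ occur in $\Delta_t^zf$, and each $L(\cdot,x)$ is holomorphic in $\D$. So $|\Delta_t^zf|\le C\|f\|_{L^2(\UU_{b+2})}$ for such $t$, uniformly in $z$.

For $t\ge1$ we use \eqref{contour}, which holds for all but countably many $t$. With \eqref{polar} and the invariance of $\tau$, it gives
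\[
\int_1^T|\Delta_t^zf|\dd t\le C\int_{\UU_T(z)}\Big|\frac{f(w)}{F(w)}\Big|(1-|\varphi_z(w)|^2)\dd\tau(w)\le C\int_{\UU_{T+b}}\Big|\frac{f(w)}{F(w)}\Big|\frac{\mathrm d\mu(w)}{1-|w|^2}.
\]
Lemma~\ref{lem-inv} now yields \eqref{B1}.

By the last expression in \eqref{contour}, it suffices to prove \eqref{B2} for $z=0$. Put $r=r_t$ and $r'=r_{t'}$. Almost surely $X$ avoids both circles $r\T$ and $r'\T$, and then
\[
\frac{\langle D_{t'}^0,D_t^0\rangle}{|F(0)|^2}=\int_\T\int_\T\frac{K(r\zeta,r'\zeta')}{F(r\zeta)\overline{F(r'\zeta')}}\dd m(\zeta)\dd m(\zeta').
\]
By Lemma~\ref{lem-cov} we may take the expectation inside, and the result is
\[
\int_\T\frac1{1-rr'\zeta}\log\frac1{|\varphi_{r'}(r\zeta)|^2}\dd m(\zeta).
\]
In $L^2(m)$ we have the expansion
\[
\log\frac1{|\varphi_{r'}(r\zeta)|^2}=-2\log r'+\sum_{n\ne0}\frac{(r/r')^{|n|}-(rr')^{|n|}}{|n|}\,\zeta^n .
\]
So the integral equals
\[
-2\log r'+\sum_{n\ge1}\frac{r^{2n}-(rr')^{2n}}n=\log\Big(1+\frac{1-(r')^2}{(r')^2(1-r^2)}\Big)=\Gamma(t,t').\qedhere
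\]
\end{proof}

\section{The proof of Lemma~\ref{lem-C}}
Recall that
\begin{equation}\label{extremal}
K_N(0,0)=\sup\{|f(0)|^2:\|f\|\le1,\ f|_{X\cap\UU_N}=0\}.
\end{equation}
For the upper bound we write $f=hF$ in $\UU_N$ and test $f$ against $F$. We show that, in the integral of $h|F|^2$, the function $|F|^2$ may be replaced by its expectation. For the lower bound we correct a Taylor polynomial of $F$. Put
\[
\ell_n=\int_{\UU_n}\frac{\mathrm d\mu(w)}{1-|w|^2}=\log\frac1{1-r_n^2}=n+O(1).
\]

\subsection{The estimate for $f/F$}
\begin{lemma}\label{lem-div}
Almost surely there is $C<\infty$ with the following property. If $n\ge3$ is an integer and $f\in A^2(\D)$ vanishes on $X\cap\UU_{n+2}$, then $h=f/F$ satisfies
\[
\|h(r_n\,\cdot)\|_{L^{4/3}(m)}\le Cn^{1/10}\|f\|_{L^2(\UU_{n+2}\setminus\UU_{n-2})}.
\]
\end{lemma}

\begin{proof}
For holomorphic $G$ put $\mathcal M(G)=\exp\int_\T\log|G(\zeta/2)|\dd m(\zeta)$. Let $A$ and $B$ be the maxima of $|F|$ on $\{|u|\le1/2\}$ and $\{|u|\le1/4\}$. The Poisson kernel of the larger disk is at least $1/3$ at points of the smaller one. Since $\log(|F|/A)$ is subharmonic and nonpositive on the larger disk, we get $\mathcal M(F)\ge B^3/A^2$.

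The variable $A$ has all positive moments. Since $B\ge4^{-j}|g_j|$ for every $j$, we have $\PP(B<y)\le C_ky^{2k}$ for every $k$. Hence $Z(a)=1/\mathcal M(F_a)$, whose law does not depend on $a$, has all positive moments. The same moments bound those of $\|Z(r_n\,\cdot)\|_{L^4(m)}$, uniformly in $n$. By the Borel--Cantelli lemma, almost surely
\begin{equation}\label{Zbound}
\|Z(r_n\,\cdot)\|_{L^4(m)}=O(n^{1/10}).
\end{equation}

For $|a|=r_n$, the quotient $\mathsf V_af/F_a$ is holomorphic in $\UU_2$, which contains $\{|u|\le1/2\}$. Its value at $0$ is $\sqrt{1-|a|^2}\,h(a)$. Jensen's formula gives
\[
\sqrt{1-|a|^2}\,|h(a)|\le Z(a)\mathcal M(\mathsf V_af)\le CZ(a)\|\mathsf V_af\|_{L^2(\UU_2)}=CZ(a)\|f\|_{L^2(\UU_2(a))}.
\]
For each $w$, the set of $\zeta$ with $w\in\UU_2(r_n\zeta)$ has measure at most $C(1-r_n^2)$. Therefore
\[
\|(h/Z)(r_n\,\cdot)\|_{L^2(m)}\le C\|f\|_{L^2(\UU_{n+2}\setminus\UU_{n-2})}.
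\]
H\"older's inequality and \eqref{Zbound} give the lemma.
\end{proof}

\subsection{The estimate for $|F|^2-\E|F|^2$}
\begin{lemma}\label{lem-mean}
Almost surely there is $C<\infty$ such that, for all integers $n\ge1$ and all $h$ holomorphic near $\overline{\UU_n}$,
\[
\Big|\int_{\UU_n}h|F|^2\dd\mu-\ell_nh(0)\Big|\le Cn^{3/5}\|h(r_n\,\cdot)\|_{L^{4/3}(m)}.
\]
\end{lemma}

\begin{proof}
By the mean value property and Cauchy's formula, the difference equals $\int_\T h(r_n\zeta)\Phi_n(\zeta)\dd m(\zeta)$, where
\[
\Phi_n(\zeta)=\int_{\UU_n}\frac{|F(w)|^2-(1-|w|^2)^{-1}}{1-\overline\zeta w/r_n}\dd\mu(w)=\sum_{0\le j\le k}(g_j\overline{g_k}-\delta_{jk})\,\overline\zeta^{\,k-j}\,\frac{r_n^{j+k+2}}{k+1}.
\]
The variables $g_j\overline{g_k}-\delta_{jk}$ are orthonormal, so
\[
\E|\Phi_n(\zeta)|^2\le\sum_{k\ge0}\frac{r_n^{2k+2}}{k+1}=\ell_n .
\]
They belong to the second Wiener chaos, on which all $L^q$ norms with $2\le q<\infty$ are equivalent \cite[Theorem 5.10]{Ja}. Thus $\E\|\Phi_n\|_{L^4(m)}^q\le C_qn^{q/2}$ for $q\ge4$. By the Borel--Cantelli lemma, $\|\Phi_n\|_{L^4(m)}=O(n^{3/5})$ almost surely. It remains to apply H\"older's inequality.
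\end{proof}

\subsection{The construction of a test function}
\begin{lemma}\label{lem-test}
Almost surely there are $f_N\in A^2(\D)$, vanishing on $X\cap\UU_N$, such that $f_N(0)\to F(0)$ and $\|f_N\|^2/N\to1$.
\end{lemma}

\begin{proof}
Let $B_N=\prod_{x\in X\cap\UU_N}\varphi_x$ and $r=r_{N+1}$. For $|w|=r$ and $x\in\UU_N$ we have $|\varphi_x(w)|\ge r_1$. Expand the product $\prod(1+(|\varphi_x(w)|^{-2}-1))$ and apply Hadamard's inequality to the correlation functions of $X$. This gives
\[
\E|B_N(w)|^{-2}\le\exp\Big(r_1^{-2}\int_{\UU_N}(1-|\varphi_x(w)|^2)\dd\tau(x)\Big).
\]
The mean of $1-|\varphi_x(w)|^2$ over $\arg x$ is $(1-r^2)(1-|x|^2)/(1-r^2|x|^2)$, which is at most $1-r^2$. Also $\tau(\UU_N)\le(1-r^2)^{-1}$. So $\E|B_N(w)|^{-2}\le C$.

Let $M=\lceil3Ne^{N+1}\rceil$ and $F^+(w)=\sum_{j\ge M}g_jw^j$. Since $1-r\ge e^{-N-1}$, for $|w|=r$ we have
\[
\E|F^+(w)|^2=\frac{r^{2M}}{1-r^2}\le Ce^{-5N}.
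\]
Hermite's interpolation formula
\[
I_N(v)=\frac1{2\pi i}\oint_{|w|=r}\frac{F^+(w)}{B_N(w)}\,\frac{B_N(w)-B_N(v)}{w-v}\dd w
\]
defines a function that is holomorphic near $\overline\D$ and equals $F^+$ on $X\cap\UU_N$. Estimating it on $|v|=1$ and using the Cauchy--Schwarz inequality, we obtain
\[
\E\sup_\D|I_N|\le\frac2{1-r}\int_\T\E\Big|\frac{F^+(r\zeta)}{B_N(r\zeta)}\Big|\dd m(\zeta)\le Ce^{-3N/2}.
\]
Hence $I_N\to0$ uniformly on $\D$, almost surely.

The function $f_N=F-F^++I_N$ vanishes on $X\cap\UU_N$, and $f_N(0)\to F(0)$. The series $\sum_j(|g_j|^2-1)/(j+1)$ converges almost surely, so
\[
\|F-F^+\|^2=\sum_{j<M}\frac{|g_j|^2}{j+1}=\log M+O(1)=N+O(\log N).
\]
Therefore $\|f_N\|^2/N\to1$.
\end{proof}

\subsection{The conclusion: the proof of Lemma~\ref{lem-C}}
\begin{proof}[Proof of Lemma~\ref{lem-C}]
Lemma~\ref{lem-mean} with $h=1$ gives $\int_{\UU_N}|F|^2\dd\mu=N+O(N^{3/5})$. Lemma~\ref{lem-test} and \eqref{extremal} give $\liminf NK_N(0,0)\ge|F(0)|^2$.

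For the reverse inequality, let $N$ be large, let $f$ be admissible in \eqref{extremal}, and put $h=f/F$. The annuli $\UU_{n+2}\setminus\UU_{n-2}$ cover each point at most four times. So there is an integer $n\in[N-N^{2/3},N-2]$ with
\[
\|f\|_{L^2(\UU_{n+2}\setminus\UU_{n-2})}\le CN^{-1/3}.
\]
Since $h|F|^2=f\overline F$, Lemmas~\ref{lem-div} and \ref{lem-mean} imply
\[
\ell_n|h(0)|\le\|F\|_{L^2(\UU_N)}+CN^{\frac35+\frac1{10}-\frac13}=(1+o(1))\sqrt N ,
\]
uniformly in $f$. As $\ell_n=(1+o(1))N$, we conclude that $|f(0)|^2\le(1+o(1))|F(0)|^2/N$, uniformly in $f$. Hence $\limsup NK_N(0,0)\le|F(0)|^2$.
\end{proof}

\end{document}
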